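# Sobolev statistics on high-dimensional hyperspheres: a sharp approximation by independent sums

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sobolev statistics for testing uniformity on $\mathbb S^d$ are sums over the pairwise inner products of $n$ observations. We compare these inner products, under the null hypothesis, with independent variables. (*i*) Once their labels are discarded, their total variation distance from an independent sample is of exact order $d^{-1/2}$ if $3\le n\le d+1$, and equals one if $n\ge d+2$. (*ii*) For all $n$ and $d$, every Sobolev statistic is within Kolmogorov distance $Cd^{-1/2}$ of the corresponding independent sum, with no condition on the kernel, and this order is optimal. The central limit theorem of Ebner, García-Portugués, and Verdebout is a special case. Applications to data-driven tests and to tests of symmetry are given.

## 1 Introduction

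Whether a sample $X_1,\dots,X_n$ on the unit sphere $\mathbb S^d\subset\mathbb R^{d+1}$ is uniform is a basic question of directional statistics. An orthogonally invariant test sees the data only through the inner products $Y_{ij}:=X_i^\top X_j$, and the usual tests also ignore which pair produced which value. This is true of the Sobolev tests of Beran (1968) and Giné (1975), which include the Rayleigh and Bingham tests. They are based on
$$
T_n(\psi):=\frac2n\sum_{i<j}\psi(Y_{ij}),\qquad \psi=\sum_{k\ge1}\Big(1+\frac{2k}{d-1}\Big)v_{k,d}^2\,C_k^{(d-1)/2},\tag{1}
$$
where the $C_k^{(d-1)/2}$ are Gegenbauer polynomials and the $v_{k,d}$ are real weights.

Paindaveine and Verdebout (2016) proved that the Rayleigh statistic is asymptotically normal when $n$ and $d=d_n$ diverge at any rates. Ebner, García-Portugués, and Verdebout (2025, Theorem 2.1) extended this to general kernels $\psi_n$. With $\sigma_n^2:=2\mathrm E[\psi_n^2(Y_{12})]<\infty$, they showed that $\sigma_n^{-1}T_n(\psi_n)\rightsquigarrow\mathcal N(0,1)$ provided
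$$
\sigma_n^{-4}\sum_{k\ge1}v_{k,d_n}^8d_{k,d_n}=o(1)\quad\text{and}\quad\sigma_n^{-4}\mathrm E[\psi_n^4(Y_{12})]=O(1),\tag{2}
$$
where $d_{k,d}$ is the dimension of the spherical harmonics of degree $k$. Cai, Fan, and Jiang (2013) studied the extreme inner products. Jiang and Pham (2025a,b) obtained the asymptotic independence of the Rayleigh, Bingham, and packing statistics, and the Kolmogorov–Smirnov limit for the empirical law of the $Y_{ij}$. Error bounds can be drawn from Döbler's (2023) quantitative form of the theorem of de Jong (1987), which needs four moments and contains a term of order $n^{-1/2}$.

These limits are the ones that independent $Y_{ij}$ would give, a heuristic made explicit by Jiang and Pham (2025b). For the labelled array, however, approximate independence requires $d$ to be at least of order $n^3$ (Bubeck et al., 2016; see also Jiang and Li, 2015). We show that without labels it holds in total variation as soon as $d\ge n-1$, and fails completely for smaller $d$. For any single kernel it holds in Kolmogorov distance for all $n$ and $d$.

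The proofs borrow several ideas. Observations are revealed one at a time, as in Bubeck and Ganguly (2018) and Brennan, Bresler, and Huang (2021). Symmetrized likelihood ratios are controlled by orthogonal expansions and spectral bounds, as Han and Niles-Weed (2024) do for permutation mixtures. Convolution powers are handled in the manner of Bergström (1944). The main new steps are a trace estimate valid up to the exact threshold and a dyadic recursion that removes all dependence on $n$.

Section 2 states the results, Section 3 applies them, and Section 4 discusses their limits. Appendices A and B contain the proofs.

## 2 Main results

### 2.1 General setup

Throughout, $d\ge2$, the $X_i$ are independent with the uniform law $\nu_d$ on $\mathbb S^d$, and $N:=\binom n2$. For every $x\in\mathbb S^d$, the variable $x^\top X_1$ has the law $\rho_d$ with density
$$
\gamma_d(1-t^2)^{d/2-1},\qquad \gamma_d:=\omega_{d-1}/\omega_d,
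$$
where $\omega_d$ is the area of $\mathbb S^d$. The constant $\gamma_d$ increases with $d$ and is of order $\sqrt d$. The $Y_{ij}$, $i<j$, are thus pairwise independent with law $\rho_d$.

Let $Y_{ij}^*$, $i<j$, be *mutually* independent with law $\rho_d$, and independent of the sample. A star marks any quantity computed from them. We use the definition of $T_n(\psi)$ for every Borel $\psi:[-1,1]\to\mathbb R$. Total variation and Kolmogorov distances are written $\mathrm{TV}$ and $\mathrm{Kol}$, with values in $[0,1]$. The letters $c,C$ denote positive absolute constants that may change between occurrences.

### 2.2 Null behavior: the joint law

Let $\Delta_{n,d}$ be the total variation distance between the order statistics of $(Y_{ij})_{i<j}$ and those of $(Y^*_{ij})_{i<j}$.

**Theorem 2.1.** *If $3\le n\le d+1$, then*
$$
c\,d^{-1/2}\le\Delta_{n,d}\le C\,d^{-1/2}.
$$
*If $n\ge d+2$, then $\Delta_{n,d}=1$.*

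**Remark 2.2.** Every $T_n(\psi)$ is a function of the order statistics. Conversely, the statistics with kernels $C_1^{(d-1)/2},\dots,C_N^{(d-1)/2}$ determine the first $N$ power sums of the $Y_{ij}$, hence the order statistics. So $\Delta_{n,d}$ is exactly the distance between the joint law of *all* Sobolev statistics and its independent counterpart.

### 2.3 Null behavior: arbitrary rates

Beyond the threshold, the approximation survives for histograms and for individual kernels.

**Theorem 2.3.** *The following hold for all $n\ge3$ and $d\ge2$.*

(*i*) *For every Borel partition of $[-1,1]$ into at most $d/4$ cells, the vector of cell counts of the $Y_{ij}$ is within total variation distance $Cd^{-1/2}$ of the multinomial vector of cell counts of the $Y_{ij}^*$.*

(*ii*) *With the supremum taken over all Borel kernels,*
$$
c\,d^{-1/2}\le\sup_\psi\mathrm{Kol}\big(T_n(\psi),T_n^*(\psi)\big)\le C\,d^{-1/2}.
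$$
*The lower bound holds for the Rayleigh kernel $\psi(t)=t$.*

**Corollary 2.4.** *Let $d_n\to\infty$. Under any centering and scaling, $T_n(\psi_n)$ and $T_n^*(\psi_n)$ have the same weak limits. If $\xi_n:=\psi_n(Y_{12})$ is centered and $0<\sigma_n<\infty$, then $\sigma_n^{-1}T_n(\psi_n)\rightsquigarrow\mathcal N(0,1)$ if and only if*
$$
\sigma_n^{-2}\,\mathrm E\big[\xi_n^2\,1_{\{|\xi_n|>\varepsilon n\sigma_n\}}\big]\to0\quad\text{for all }\varepsilon>0,
$$
*and*
$$
\mathrm{Kol}\big(\sigma_n^{-1}T_n(\psi_n),\mathcal N(0,1)\big)\le C\Big(\frac1{\sqrt{d_n}}+\frac{\mathrm E|\xi_n|^3}{n\sigma_n^3}\Big).
$$

This follows from Theorem 2.3(*ii*) and the Lindeberg–Feller and Berry–Esseen theorems, since $\sigma_n^{-1}T_n^*(\psi_n)$ is a sum of $N$ independent, identically distributed terms with total variance $1-1/n$.

**Remark 2.5.** The second condition in (2) alone gives the rate $O(d_n^{-1/2}+n^{-1})$. Corollary 2.4 therefore contains Theorem 2.1 of Ebner et al. (2025).

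## 3 Applications to testing problems

### 3.1 Data-driven and distribution-free tests

Let $n\le d+1$. By Theorem 2.1, a test based on the unordered inner products can be calibrated with independent variables at a cost of at most $Cd^{-1/2}$ in size. This includes Sobolev tests whose kernel is selected from the Sobolev statistics themselves, as in Jupp (2008).

Let $F_d$ be the distribution function of $\rho_d$. With the same error, any permutation-invariant test of uniformity on $[0,1]$ can be applied to the $F_d(Y_{ij})$ with its usual critical values for $N$ observations. Examples are spacings tests, higher criticism, and the test of Jiang and Pham (2025b).

For unrestricted $n$, Theorem 2.3 covers Pearson's statistic with up to $d/4$ cells, as well as kernels without moments. For instance, the average of the variables $\tan(\pi F_d(Y_{ij})-\pi/2)$ is within Kolmogorov distance $Cd^{-1/2}$ of the standard Cauchy law.

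### 3.2 Rotational and spherical symmetry

For a spherically symmetric law on $\mathbb R^{d+1}$ with no atom at the origin, the directions of the observations are uniform on $\mathbb S^d$, so all the results apply to them. For a law on $\mathbb S^d$ that is rotationally symmetric about a known $\theta$, with no atoms at $\pm\theta$, the normalized projections on $\theta^\perp$ are uniform on $\mathbb S^{d-1}$. The results then apply with $d-1$ in place of $d$.

## 4 Discussion

The threshold in Theorem 2.1 is exact, and the rates in Theorems 2.1 and 2.3(*ii*) are optimal up to absolute constants, which we have not tried to make small. We do not claim that $d/4$ is the largest admissible number of cells when $n\ge d+2$. That number, and the corresponding approximations under alternatives, remain to be determined.

## Appendix A. Main proofs

Put $\eta:=d^{-1/2}$. In proving upper bounds we may assume that $d$ exceeds a large absolute constant.

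Fix a Borel partition of $[-1,1]$ into $K<\infty$ cells of positive $\rho_d$-measure; null cells can be merged into others. Let $q(t)$ be the cell containing $t$, and let $\mu$ be the law of $q(Y_{12})$.

Let $\mathcal M_k$ be the space of permutation-invariant signed measures on $\{1,\dots,K\}^k$, and let $DD'$ denote the symmetrization of $D\otimes D'$. Passing to cell counts preserves the total variation norm and turns this product into convolution. The product is thus commutative and associative, and $\mu^k$ corresponds to the multinomial law. Write $\|D\|_r$ for the $L^r(\mu^k)$ norm of the density of $D\in\mathcal M_k$. Then $\|D\|_1\le\|D\|_2$ and $\|DD'\|_1\le\|D\|_1\|D'\|_1$.

Suppose $D\in\mathcal M_k$ has zero one-dimensional marginal. Its Hoeffding decomposition is $D=\sum_{m=2}^kD_m\mu^{k-m}$, where $D_m\in\mathcal M_m$ sums to zero in each coordinate. By orthogonality, for $M\ge0$,
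$$
\|D\mu^M\|_2^2=\sum_{m=2}^k\binom{k+M}{m}^{-1}\|D_m\|_2^2\le\Big(\frac k{k+M}\Big)^2\|D\|_2^2.\tag{3}
$$
If $P,P'\in\mathcal M_k$ are probability measures with marginal $\mu$, telescoping therefore gives
$$
\|(P^a-P'^a)\mu^M\|_1\le\frac{ak}{k+M}\|P-P'\|_2.\tag{4}
$$

Let $\mathcal F_k:=\sigma(X_1,\dots,X_k)$, $P_0:=1$, and
$$
P_k:=\int\prod_{i\le k}\delta_{q(x^\top X_i)}\,\mathrm d\nu_d(x),\qquad V_{k,a}:=\prod_{k<j\le k+a}\ \prod_{i<j}\delta_{q(Y_{ij})}.
$$
Thus $P_k$ is the conditional law, given $\mathcal F_k$, of the counts contributed by $X_{k+1}$, and it has marginal $\mu$. The law of the counts among the first $k$ observations is $H_k:=\mathrm E[V_{0,k}]$. Finally, set
$$
\varepsilon_{k,b}:=\|P_{k+b}-P_k\mu^b\|_2,\qquad\varepsilon_k:=\varepsilon_{0,k}=\|P_k-\mu^k\|_2.
$$

**Proposition A.1.** *If $n\le d+1$ or $K\le d/4$, then $\|H_n-\mu^N\|_1\le C\eta$.*

*Proof.* We have $H_{i+1}=\mathrm E[V_{0,i}P_i]$. Lemma B.3 then gives $\|H_{d+1}-H_d\mu^d\|_1\le C\eta$, so we may assume that $n\le d$ or $K\le d/4$. Lemma B.2 now applies whenever $k+b\le n-1$.

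*A dyadic identity.* Consider pairs $(k,a)$ in which $a$ is a power of two, $k\ge n/2$, and $k+a\le n$. Maxima over $k$ refer to this range. Define
$$
D_{k,a}:=\mathrm E[V_{k,a}\mid\mathcal F_k]-P_k^a\mu^{\binom a2},
$$
so that $D_{k,1}=0$ and $\|D_{k,a}\|_1\le2$. Let $k+2a\le n$. Conditioning $V_{k,2a}=V_{k,a}V_{k+a,a}$ first on $\mathcal F_{k+a}$ yields
$$
D_{k,2a}=\mathrm E\big[V_{k,a}(D_{k+a,a}+F_{k,a})\mid\mathcal F_k\big]+D_{k,a}P_k^a\mu^{a^2+\binom a2},\tag{5}
$$
where $F_{k,a}:=\big(P_{k+a}^a-(P_k\mu^a)^a\big)\mu^{\binom a2}$. By Lemma B.2,
$$
\mathrm E[\varepsilon_{k,a}]\le C\eta_a,\qquad\eta_a:=\eta\sqrt{a/n}.
$$

*The error after smoothing.* For $M\ge1$, let $u_a:=\max_k\mathrm E\|D_{k,a}\mu^M\|_1$. By (4) and (5),
$$
u_{2a}\le2u_a+C(an/M)\eta_a.
$$
Dividing by $2a$ and summing a geometric series gives $u_a\le C(an/M)\eta_a$. Taking $M=ka\ge na/2$, we obtain
$$
\mathrm E\|D_{k,a}\mu^{ka}\|_1\le C\eta_a.\tag{6}
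$$

*Removal of the smoothing.* Let $w(x):=\max(1-32x,0)$ and $z_a:=\max_k\mathrm E[w(\varepsilon_k)\|D_{k,a}\|_1]$. By (3), $\|P_k\mu^a-\mu^{k+a}\|_2\le\varepsilon_k$. Hence $\varepsilon_{k+a}\le\varepsilon_k+\varepsilon_{k,a}$, and so
$$
w(\varepsilon_k)\le w(\varepsilon_{k+a})+32\varepsilon_{k,a}.
$$
Where $w(\varepsilon_k)>0$, Lemma B.4 gives $\|F_{k,a}\|_1\le64\varepsilon_{k,a}$ and
$$
\|D_{k,a}P_k^a\|_1\le\tfrac14\|D_{k,a}\|_1+\|D_{k,a}\mu^{ka}\|_1.
$$
Take norms in (5), multiply by the $\mathcal F_k$-measurable factor $w(\varepsilon_k)$, and use these three bounds with (6). This gives
$$
z_{2a}\le\tfrac54z_a+C\eta_a.
$$
Since $z_1=0$, $\eta_{2a}=\sqrt2\,\eta_a$, and $5/4<\sqrt2$, it follows that $z_a\le C\eta_a$.

*Conclusion.* Choose a power of two $a\in(n/4,n/2]$. Put $k:=n-a$ and $M:=ka+\binom a2\ge n^2/8$. Using $1-w(x)\le32x$, and Lemma B.4 with $P'=\mu^k$,
$$
\|H_n-H_k\mu^M\|_1\le\mathrm E\|D_{k,a}\|_1+\mathrm E\|P_k^a-\mu^{ka}\|_1\le z_a+128\,\mathrm E[\varepsilon_k]\le C\eta.
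$$
For $1\le i<k$, (4) and Lemma B.2 give
$$
\|(H_{i+1}-H_i\mu^i)\mu^M\|_1\le(n/M)\,\mathrm E[\varepsilon_i]\le C\eta/n.
$$
Telescoping down to $H_1=1$ shows that $\|H_k\mu^M-\mu^N\|_1\le C\eta$. ∎

*Proof of Theorem 2.1.*

*Upper bound.* Apply Proposition A.1 to the dyadic partitions of $[-1,1]$. Their counts generate increasing $\sigma$-fields whose union generates that of the order statistics. The distances between the counts therefore increase to $\Delta_{n,d}$.

*Singularity.* If $n\ge d+2$, the Gram determinant of $X_1,\dots,X_{d+2}$ vanishes. It is a nonzero polynomial in the $Y_{ij}$, since it equals one at the origin. Consider the event that this polynomial vanishes at some rearrangement of the $N$ values. It has probability one for the $Y_{ij}$ and zero for the $Y_{ij}^*$.

*Lower bound.* We prove the lower bound in Theorem 2.3(*ii*) for all $n\ge3$, which suffices. Let $p:=d+1$ and $Z:=\sqrt{p/N}\sum_{i<j}Y_{ij}$. Only triangles contribute to the third moment, so
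$$
\mathrm E[Z^3]=(p/N)^{3/2}\,n(n-1)(n-2)\,p^{-2}\ge c\eta.
$$
Let $\tilde Z:=\sqrt{p/N}\sum_{i<j}r_ir_jY_{ij}$, where the $r_i>0$ are independent of each other and of the sample, with $pr_i^2\sim\chi_p^2$. Expansion in coordinates shows that each monomial in the $Y_{ij}$ has nonnegative mean. This mean is zero unless every index occurs an even number of times. As $\mathrm E[r_i^{2l}]\ge1$, we get $0\le\mathrm E[Z^m]\le\mathrm E[\tilde Z^m]$.

The variable $\tilde Z$ is a Gaussian quadratic form, with cumulants
$$
\kappa_m=\tfrac12(m-1)!\,p\,(pN)^{-m/2}\{(n-1)^m+(-1)^m(n-1)\}.
$$
Thus $\kappa_1=0$ and $0\le\kappa_m\le(m-1)!\,2^{m/2}p^{1-m/2}$. Separating even and odd cumulants gives $\mathrm E[\sinh(\tilde Z/2)]\le C\eta$, and hence $\sum_{m\text{ odd}}2^{-m}\mathrm E[Z^m]/m!\le C\eta$. Consequently,
$$
-\mathrm E[\sin(uZ)]\ge(cu^3-Cu^5)\eta,\qquad0<u\le1/2.
$$
Let $f(x)$ be the average of $\sin(ux)$ under a fixed smooth density supported in $[u_0/2,u_0]$, for a small absolute constant $u_0$. Then $f$ is an odd Schwartz function and $|\mathrm E[f(Z)]|\ge c\eta$, while $\mathrm E[f(Z^*)]=0$ by symmetry. Integration by parts gives $c\eta\le\mathrm{Kol}(Z,Z^*)\int|f'|$. ∎

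*Proof of Theorem 2.3.* Part (*i*) is contained in Proposition A.1. By the preceding proof, only the upper bound in (*ii*) for $n\ge d+2$ remains.

Since $\rho_d$ has no atoms, we can write $\psi=g\circ U$ almost everywhere, where $g$ is nondecreasing on $(0,1)$ and $U$ maps $\rho_d$ to the uniform law. After adding a constant, $g(1/2)=0$. For pairs $e=\{i,j\}$, put $U_e:=U(Y_e)$ and $S:=\sum_eg(U_e)$.

For $0<u\le1/2$, let $\alpha(u):=\max\{g(1-u),-g(u)\}$, which bounds $|g|$ on $[u,1-u]$. Write $\mathcal Q(\xi,b):=\sup_x\mathrm P[x\le\xi\le x+b]$. The Kolmogorov–Rogozin inequality (Rogozin, 1961) states that
$$
\mathcal Q(S^*,b)\le C\{N(1-\mathcal Q(g(U_e),b))\}^{-1/2}.
$$
If $\alpha(u)>0$, then $\mathcal Q(g(U_e),\alpha(u)/2)\le1-u$, and therefore
$$
\mathcal Q(S^*,b)\le C\,\frac{1+b/\alpha(u)}{\sqrt{Nu}},\qquad b\ge0.\tag{7}
$$

*The case $n\le d^{10}$.* We reduce to part (*i*). Let $u_r:=2^rd/N$ for those $r\ge0$ with $u_r\le1/2$; there are at most $C\log d$ of them. Put $B:=\max_r\alpha(u_r)\sqrt{Nu_r}$ and $b:=B\eta$. By (7) at the maximizing $r$, or trivially if $B=0$,
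$$
\sup_x\mathrm P[x<S^*\le x+2b]\le C\eta.\tag{8}
$$
On $\{u:u_r\le\min(u,1-u)<2u_r\}$, round $g$ down to a multiple of $\alpha(u_r)d^{-7/8}$; nothing is needed if $\alpha(u_r)=0$. This divides $[u_0,1-u_0]$ into at most $Cd^{7/8}\log d\le d/8$ cells.

By pairwise independence, the sum of the $N$ rounding errors has the same mean and variance in both models. The variance is at most $CB^2d^{-7/4}\log d$. The sum is therefore within $b$ of its mean, except with probability $C\eta$.

Next let $J:=\lfloor d/32\rfloor$. Divide each of $(0,u_0)$ and $(1-u_0,1)$ into $2J$ consecutive intervals of lengths $l_i:=\kappa\min(i,2J+1-i)^2$, so that $\kappa\le Cu_0/J^3$. On these intervals, let $U_e^-$ and $U_e^+$ be the left and right endpoints of the interval containing $U_e$. Elsewhere let $U_e^\pm:=U_e$.

Put $S^\pm:=\sum_eg(U_e^\pm)$, with $g(0):=-\infty$ and $g(1):=\infty$. Then $S^-\le S\le S^+$. The squared Hellinger distance between the laws of $U_e^-$ and $U_e^+$ is
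$$
2\sum_{i=0}^{2J}\big(\sqrt{l_{i+1}}-\sqrt{l_i}\big)^2=4J\kappa\le\frac C{Nd}.
$$
Tensorization gives $\mathrm{TV}(S^{*-},S^{*+})\le C\eta$.

Up to the rounding errors, $S^\pm$ are functions of the counts in at most $d/4$ cells. Part (*i*) thus yields
$$
\mathrm P[S\le x]\le\mathrm P[S^-\le x]\le\mathrm P[S^{*-}\le x+2b]+C\eta\le\mathrm P[S^{*+}\le x+2b]+C\eta.
$$
By $S^*\le S^{*+}$ and (8), this is at most $\mathrm P[S^*\le x]+C\eta$. Exchanging the signs gives the reverse inequality.

*The case $n>d^{10}$.* As in Kolmogorov (1956), we separate small and large summands. Let $u:=d^4/N$, $\alpha:=\alpha(u)$, and $I:=[u,1-u]$, and let $\bar g$ be the average of $g$ on $I$. Define
$$
\xi_e:=(g(U_e)-\bar g)1_{\{U_e\in I\}},\qquad\zeta_e:=(g(U_e)-\bar g)1_{\{U_e\notin I\}}.
$$
With $W:=\sum_e\xi_e$ and $Z:=\sum_e\zeta_e$, we have $S=N\bar g+W+Z$. Moreover $\mathrm E[\xi_e]=0$, $|\xi_e|\le2\alpha$, and $\tau^2:=\mathrm{Var}[W]=N\mathrm E[\xi_e^2]$.

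For an $L$-Lipschitz function $f:\mathbb R\to[0,1]$, we claim that
$$
|\mathrm E[f(W+Z)]-\mathrm E[f(W+Z^*)]|\le CNu\,\big(nu+L\tau/\sqrt n\big).\tag{9}
$$
We replace the $\zeta_e$ by the $\zeta_e^*$ one at a time, using local dependence as in Chen (1975). At step $e$, let $V$ be the current sum without $\zeta_e$. Obtain $V'$ from $V$ by deleting all unstarred terms whose pair meets $e$. Then $V'$ is independent of $(\zeta_e,\zeta_e^*)$, so $\mathrm E[f(V'+\zeta)-f(V')]$ is the same for $\zeta=\zeta_e$ and $\zeta=\zeta_e^*$. Replacing $V'$ by $V$ changes this expectation by at most
$$
2\,\mathrm E\big[1_{\{\zeta\ne0\}}\min(1,L|V-V'|)\big].
$$
Given $(U_e,U_e^*)$, the $n-2$ other variables $U_{e'}$ at either endpoint of $e$ are independent and uniform. A deleted $\zeta_{e'}$ is thus nonzero with conditional probability at most $4nu$ in total. The sum of the deleted $\xi_{e'}$, $e'\ne e$, has conditional mean absolute value at most $C\tau/\sqrt n$. Finally, $\xi_e$ vanishes if $\zeta_e\ne0$ and is independent of $\zeta_e^*$. Since $\mathrm P[\zeta\ne0]\le2u$, summing over $e$ proves (9).

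If $\tau=0$, letting $L\to\infty$ finishes the proof. Otherwise take $L=1/(\eta\tau)$, for which the right side of (9) is at most $C\eta$. Hence
$$
\mathrm P[W+Z^*\le x-\eta\tau]-C\eta\le\mathrm P[W+Z\le x]\le\mathrm P[W+Z^*\le x+\eta\tau]+C\eta.\tag{10}
$$

Suppose $0<\tau\le\alpha d$. By Chebyshev's inequality, $|W-W^*|\le2\tau d^{1/4}$ except with probability $2\eta$. By (7), $\mathcal Q(S^*,3\alpha d^{5/4})\le C\eta$. Together with (10), this gives the result.

Suppose $\tau>\alpha d$, and put $v:=\mathrm E[\xi_e^2]$. In $\mathrm E[W^4]$, terms in which an index occurs only once vanish. The others are as follows.

- Quadruple edges contribute at most $4\alpha^2\tau^2$.
- Pairs of double edges contribute $3N(N-1)v^2$.
- Each of the $O(n^3)$ triangles with a doubled edge contributes at most $2\alpha v^{3/2}$ in absolute value.
- Each of the $O(n^4)$ four-cycles contributes $\sum_{k\ge1}\theta_k^4d_{k,d}\le v^2/d$. Here $\theta_k$ is the eigenvalue of the kernel of $\xi_e$ on harmonics of degree $k$, so that $v=\sum_k\theta_k^2d_{k,d}$, and $d_{k,d}>d$.

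Thus $|\mathrm E[W^4]/\tau^4-3|\le C/d$. Theorem B.5 gives $\mathrm{Kol}(W,\mathcal N(0,\tau^2))\le C\eta$, and the classical Berry–Esseen theorem gives the same for $W^*$. Both $W+Z^*$ and $W^*+Z^*$ are then within $C\eta$ of the convolution of $\mathcal N(0,\tau^2)$ with the law of $Z^*$. Its distribution function is $1/\tau$-Lipschitz, so (10) completes the proof. ∎

## Appendix B. Required results

We keep the notation of Appendix A, with $d$ large. For $|t|<1$, put
$$
s:=\sqrt{1-t^2},\qquad p_\ell(t):=\frac{C_\ell^{(d-1)/2}(t)}{C_\ell^{(d-1)/2}(1)},\qquad R:=\sum_{\ell\ge1}|p_\ell(t)|.
$$

**Lemma B.1.** *We have*
$$
\sup_{\ell\ge1}|p_\ell(t)|\le1-\frac{s^2}4,\qquad R\le\frac{C(|t|+\eta)}{s^2},\qquad1+R\le\frac{4\sqrt d}{s}.
$$

*Proof.* Laplace's formula (DLMF, 18.10.4) reads $p_\ell(t)=\mathrm E[(t+\mathrm isW)^\ell]$, where $W\sim\rho_{d-1}$ and $\mathrm E[W^2]=1/d$. The modulus $r:=|t+\mathrm isW|$ satisfies $1-r^2=s^2(1-W^2)$ and $r\le|t|+|W|$.

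The first bound follows from $|p_\ell(t)|\le(\mathrm E[r^2])^{1/2}$. The second follows from $R\le\mathrm E[2r/(1-r^2)]$, the Cauchy–Schwarz inequality, and $\mathrm E[(1-W^2)^{-2}]\le C$.

The density $f$ of $W$ has
$$
f''(w)=\gamma_{d-1}(d-3)\big\{(d-5)w^2(1-w^2)^{(d-7)/2}-(1-w^2)^{(d-5)/2}\big\}.
$$
The two terms have equal integrals, so $\int|f''|\le2(d-3)\gamma_{d-1}/\gamma_{d-3}=2(d-2)$. Two integrations by parts in Laplace's formula give $|p_\ell(t)|\le\min\{1,2d/(s\ell)^2\}$. Summing over $\ell$ yields $R\le3\sqrt d/s$. ∎

**Lemma B.2.** *Let $k\ge0$ and $b\ge1$. If $k+b\le d-1$ or $K\le d/4$, then*
$$
\mathrm E[\varepsilon_{k,b}^2]\le\frac Cd\cdot\frac b{k+b}.
$$

*Proof.*

*A trace formula.* Let $\phi_0=1,\phi_1,\dots,\phi_{K-1}$ be an orthonormal basis of $L^2(\mu)$. For $x^\top x'=t$, define
$$
A_t(j,j'):=\mathrm E\big[\phi_j(q(x^\top X_1))\,\phi_{j'}(q(x'^\top X_1))\big],\qquad1\le j,j'<K.
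$$
By the Funk–Hecke formula, $A_t$ is a compression of the self-adjoint operator on the centered functions in $L^2(\rho_d)$ with eigenvalues $p_\ell(t)$, $\ell\ge1$. Its eigenvalues $\lambda=(\lambda_j)$ therefore satisfy
$$
\max_j|\lambda_j|\le1-s^2/4,\qquad\sum_j|\lambda_j|\le R.
$$
From now on $t$ is random with law $\rho_d$. Then $\mathrm E[A_t]=0$.

For a set $S$ of indices, let $\Lambda_S:=\int\prod_{i\in S}(\delta_{q(x^\top X_i)}-\mu)\,\mathrm d\nu_d(x)$. Then
$$
P_k=\sum_{S\subset\{1,\dots,k\}}\Lambda_S\,\mu^{k-|S|},\qquad\Lambda_{\{i\}}=0.
$$
Each $\Lambda_S$ sums to zero in each coordinate. It also has mean zero in each $X_i$, $i\in S$, so distinct sets give terms that are orthogonal in expectation.

For $|S|=m$, Parseval's identity and the independence of the $X_i$ give
$$
\begin{aligned}
\mathrm E\|\Lambda_S\|_2^2&=\frac1{m!}\sum_{\sigma}\mathrm E\sum_{j_1,\dots,j_m\ge1}\ \prod_{i=1}^mA_t(j_i,j_{\sigma(i)})\\
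&=\frac1{m!}\sum_\sigma\mathrm E\prod_{o\in\sigma}\operatorname{tr}A_t^{|o|}=\mathrm E[h_m(\lambda)].
\end{aligned}\tag{11}
$$
Here $\sigma$ runs over the permutations of $m$ elements, $o$ runs over the cycles of $\sigma$, and $h_m$ is the complete homogeneous symmetric polynomial of degree $m$. By the identity in (3),
$$
\mathrm E[\varepsilon_{k,b}^2]=\sum_{m=2}^{k+b}\Big\{1-\binom km\Big/\binom{k+b}m\Big\}\mathrm E[h_m(\lambda)]\le\frac b{k+b}\,\mathrm E\sum_{m=2}^{k+b}m|h_m(\lambda)|.
$$
It remains to bound the last expectation by $C/d$.

*Small $|t|$.* By Lemma B.1, there is an absolute $t_0\in(0,1/2]$ such that $R\le1/2$ when $|t|\le t_0$. Since $|h_m(\lambda)|\le R^m$, this region contributes at most $C\,\mathrm E[R^2;|t|\le t_0]\le C/d$.

*Large $|t|$, when $k+b\le d-1$.* The angle $\arccos t$ has density $\gamma_ds^{d-1}$. Put $s_0:=(1-t_0^2)^{1/2}$ and $B:=4\sqrt d/s_0$. If $\sigma$ has $\#\sigma\le d-1$ cycles and $|t|>t_0$, then Lemma B.1 gives
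$$
s^{d-1}(1+R)^{\#\sigma}\le s_0^{d-1}B^{\#\sigma}.
$$
Also $\frac1{m!}\sum_\sigma B^{\#\sigma}=\prod_{i\le m}(B+i-1)/i\le(em)^B$. As $B\log d=o(d)$, for $1\le m\le d$ we get
$$
\frac1{m!}\sum_{\sigma:\ \#\sigma\le d-1}\mathrm E\big[(1+R)^{\#\sigma};|t|>t_0\big]\le Ce^{-cd}.\tag{12}
$$
When $m\le d-1$, this sum includes every permutation. Since $|\operatorname{tr}A_t^{|o|}|\le R$, the region contributes at most $Cd^2e^{-cd}$.

*Large $|t|$, when $K\le d/4$.* The generating function of the $h_m$ gives
$$
\sum_mm|h_m(\lambda)|\le\prod_j\frac1{1-|\lambda_j|}\cdot\sum_j\frac{|\lambda_j|}{1-|\lambda_j|}.
$$
If $s\ge1/4$, this is at most $64Re^{64R}\le C$, and $\mathrm P[|t|>t_0]\le C/d$. If $s<1/4$, it is at most $K(4/s^2)^K\le d(2/s)^{d/2}$. After multiplication by $\gamma_ds^{d-1}$, the latter is at most $4d\gamma_d2^{-d/2}$. Both contributions are at most $C/d$. ∎

**Lemma B.3.** *For every finite partition, $\mathrm E\|P_d-\mu^d\|_1\le C\eta$.*

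*Proof.* For $m=d$, only the identity permutation is missing from (12). We treat it by truncation. Let $L$ be the $\mu^d$-density of the unsymmetrized measure $\int\bigotimes_{i\le d}\delta_{q(x^\top X_i)}\,\mathrm d\nu_d(x)$. We first show that
$$
\mathrm E\int L^{5/4}\,\mathrm d\mu^d\le C^d.\tag{13}
$$

Let $x\sim\nu_d$ be independent of the sample. Given $\mathcal F_d$, the vector $y:=(x^\top X_i)_{i\le d}$ has Lebesgue density $2/(\omega_d\mathcal D)$, where $\mathcal D:=|\det(X_1,\dots,X_d,x)|$ depends on $x$ only through $y$. Since $2/\omega_d=\gamma_1\cdots\gamma_d\le\gamma_d^d$, its density $\tilde L$ with respect to $\rho_d^{\otimes d}$ satisfies
$$
\tilde L(y)\le\mathcal D^{-1}\prod_{i\le d}(1-y_i^2)^{1-d/2}.
$$
By Jensen's inequality, the left side of (13) is at most $\mathrm E[\tilde L(y)^{1/4}]$.

Unconditionally, the $y_i$ are independent with law $\rho_d$, and $\mathrm E[(1-y_i^2)^{(2-d)/4}]\le C$. By Gram–Schmidt orthogonalization, $\mathcal D^2$ is a product of independent $\mathrm{Beta}(r/2,(d+1-r)/2)$ variables, $1\le r\le d$. Hence $\mathrm E[\mathcal D^{-1/2}]\le\prod_{r\le d}C(d/r)^{1/4}\le C^d$. The Cauchy–Schwarz inequality now proves (13).

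Let $L':=L1_{\{L\le(d-1)!\}}$, with symmetrization $\bar L'$. By (13),
$$
\mathrm E\int(L-L')\,\mathrm d\mu^d\le C^d\{(d-1)!\}^{-1/4}\le C/d.\tag{14}
$$
In $\int(\bar L')^2=\frac1{d!}\sum_\sigma\int L'\cdot(L'\circ\sigma)$, the identity contributes at most $1/d$. For the other permutations, use $0\le L'\le L$ and compute as in (11), now including $\phi_0$:
$$
\mathrm E\int(\bar L')^2\,\mathrm d\mu^d\le\frac1d+\frac1{d!}\sum_{\sigma\ne\mathrm{id}}\mathrm E\prod_{o\in\sigma}\big(1+\operatorname{tr}A_t^{|o|}\big).
$$
The region $|t|>t_0$ contributes at most $Ce^{-cd}$, by (12). On $|t|\le t_0$ the identity term is nonnegative, and restoring it turns the normalized sum into
$$
h_d(1,\lambda)=\sum_{m=0}^dh_m(\lambda)\le1+\operatorname{tr}A_t+2R^2.
$$
Because $\mathrm E[A_t]=0$, (12) with $m=1$ gives $\mathrm E[\operatorname{tr}A_t;|t|\le t_0]\le Ce^{-cd}$. Thus $\mathrm E\int(\bar L')^2\,\mathrm d\mu^d\le1+C/d$. With (14), this gives $\mathrm E\int(\bar L'-1)^2\,\mathrm d\mu^d\le C/d$. The lemma follows from the Cauchy–Schwarz inequality and (14). ∎

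**Lemma B.4.** *Let $P,P'\in\mathcal M_k$ be probability measures with marginal $\mu$, and suppose $\|P'-\mu^k\|_2\le1/32$. For every power of two $a$,*
$$
\|P'^a-\mu^{ka}\|_1\le1/4\quad\text{and}\quad\|P^a-P'^a\|_1\le64\|P-P'\|_2.
$$

*Proof.* Put $Q:=\mu^k$. Suppose first that $\varepsilon:=\|P-Q\|_2\le1/16$, and let $e_a:=\|P^a-Q^a\|_1$. The identity
$$
P^{2a}-Q^{2a}=(P^a-Q^a)^2+2(P^a-Q^a)Q^a
$$
and (4) give $e_{2a}\le e_a^2+2\varepsilon$. By induction, $e_a\le4\varepsilon\le1/4$. Applied to $P'$, this proves the first claim.

The second claim is trivial if $\beta:=\|P-P'\|_2>1/32$. Otherwise the bound $1/4$ holds for both $P$ and $P'$. Since
$$
P^{2a}-P'^{2a}=(P^a-P'^a)\big\{(P^a-Q^a)+(P'^a-Q^a)+2Q^a\big\},
$$
(4) gives $\|P^{2a}-P'^{2a}\|_1\le\frac12\|P^a-P'^a\|_1+2\beta$. By induction, $\|P^a-P'^a\|_1\le4\beta$. ∎

**Theorem B.5** (Döbler, 2023, Corollary 2.2). *Let $W$ be a symmetric, completely degenerate $U$-statistic of order two in $n$ independent, identically distributed variables, with unit variance and finite fourth moment. Then*
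$$
\mathrm{Kol}(W,\mathcal N(0,1))\le12\,|\mathrm E[W^4]-3|^{1/2}+38/\sqrt n.
$$
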